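\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}[1]{X^{(#1)}}

\begin{document}

\title{\textbf{Iterated Decoupling for Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(X_t)_{t\ge0}$ be a stationary Markov chain. Its tangent--decoupled sequence redraws each term, independently, from its conditional law given the past. We apply this operation again to its own output and ask how many rounds it takes to make $N$ consecutive terms independent, up to total variation error $1/N$. There are three answers:
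\[
O(\log N),\qquad O(\sqrt{\log N}),\qquad \log_2\log N+O(1),
\]
for geometrically ergodic chains, uniformly ergodic chains, and uniformly ergodic chains with a bounded transition density, respectively. Each is sharp. Among all chains with a given relaxation time $\tau$, the Gaussian AR(1) chain loses correlation fastest. As $\tau\to\infty$ its correlation follows a cosine and vanishes after $\pi\sqrt{\tau/2}$ rounds. Finally, $k$ rounds cost at most a factor $k^2+1$ in the variance inequality of Bou-Rabee and de la Pe\~na, in place of the factor $2^k$ obtained by repeating it, and the order $k^2$ is optimal.
\end{abstract}

\section{Introduction}

Decoupling compares a dependent sequence with a simpler one. \emph{Complete} decoupling keeps only the marginal laws, while \emph{tangent} decoupling keeps the conditional law of each term given the past; see \cite{KW,Hit,dlPG}. Bou-Rabee and de la Pe\~na \cite{BRdlP} brought the second construction to Markov chain Monte Carlo. To a stationary chain $X_{t+1}=\Phi(X_t,U_t)$ with invariant law $\mu$ they attach the sequence $\widetilde X_{t+1}=\Phi(X_t,\widetilde U_t)$, driven by fresh noise. They show that it has marginals $\mu$ and obeys a law of large numbers. From the sharp $L^2$ inequality of \cite{dlPYA} they deduce that
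\begin{equation}\label{eq:two}
\Var\Bigl(\sum_{t=1}^N f(X_t)\Bigr)\le 2\,\Var\Bigl(\sum_{t=1}^N f(\widetilde X_t)\Bigr),\qquad f\in L^2(\mu).
\end{equation}

One round removes only part of the dependence. In the AR(1) example of \cite{BRdlP}, it lowers the correlation at lag $j$ from $a^j$ to $a^{j+2}$. The new sequence is in general not Markovian, but it has a past, and so it has a tangent--decoupled sequence of its own. We therefore ask: \emph{how many rounds of tangent decoupling amount to complete decoupling?} To our knowledge this iteration has not been studied before.

\subsection{Iterated Tangent-Decoupled Sequences}

Throughout, $P$ is a Markov kernel on a standard Borel space $S$, with invariant probability $\mu$, and $X_0\sim\mu$. We write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$ for total variation and $\nu f=\int f\,d\nu$.

\begin{definition}[Iterated decoupling]
Set $\X0=X$. Having constructed $\X0,\dots,\X k$, let
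\[
\F_{k,t}=\sigma\bigl(\X k_s:s<t\bigr),\qquad p_{k,t}=\Law\bigl(\X k_t\mid \F_{k,t}\bigr),\qquad t\ge0.
\]
Conditionally on $\X0,\dots,\X k$, the variables $\X{k+1}_t$, $t\ge0$, are independent with laws $p_{k,t}$.
\end{definition}

Thus $\X1$ is the sequence $\widetilde X$, with $\widetilde X_0$ an independent draw from $\mu$. Each round uses the natural filtration of the current sequence. If the original chain were kept in the filtration, further rounds would only reproduce the law of $\widetilde X$.

We measure the dependence left after $k$ rounds by
\[
\beta_{k,t}=\E\|p_{k,t}-\mu\|,\qquad
\rho_{k,t}^2=\sup\bigl\{\E|p_{k,t}f|^2:\ f\in L^2_0(\mu),\ \|f\|_2=1\bigr\},
\]
where $L^2_0(\mu)$ is the space of centered square-integrable functions. The number $\rho_{k,t}$ is the maximal correlation between $\X k_t$ and its past. Put $\beta_k=\sup_t\beta_{k,t}$ and $\rho_k=\sup_t\rho_{k,t}$. The number of rounds needed for $N$ terms is
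\[
K_N=\min\{k:d_k(N)\le 1/N\},\qquad
d_k(N)=\bigl\|\Law(\X k_0,\dots,\X k_{N-1})-\mu^{\otimes N}\bigr\|.
\]
The first $k+1$ terms of $\X k$ are always independent (Lemma~\ref{lem:basic}), so $K_N\le N-1$.

\subsection{Three Ergodicity Conditions}

Let $\bar\beta(n)=\int\|P^n(x,\cdot)-\mu\|\,\mu(dx)$, and let $\lambda$ be the spectral radius of $P$ on $L^2_0(\mu)$. We use three conditions, each stronger than the one before.
\begin{enumerate}
\item[(G)] $\bar\beta(n)$ tends to zero exponentially fast.
\item[(U)] There are $m\ge1$ and a probability $\nu$ with $P^m(x,\cdot)\ge\frac12\nu$ for all $x$.
\item[(B)] (U) holds, and there are $\ell\ge1$ and $\Lambda<\infty$ with $P^\ell(x,\cdot)\le\Lambda\mu$ for all $x$.
\end{enumerate}

\paragraph{Examples.}
Aperiodic geometrically ergodic Harris chains satisfy (G) \cite{NT}. Condition (U) is equivalent to uniform ergodicity \cite[Theorem 16.0.2]{MT}. Every finite irreducible aperiodic chain satisfies (B). The \emph{lazy independence sampler}
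\begin{equation}\label{eq:lazy}
P(x,\cdot)=a\,\delta_x+(1-a)\,\mu,\qquad \mu=\mathrm{Unif}[0,1],\quad 0<a<1,
\end{equation}
satisfies (U) but not (B). It is the Metropolis chain for $\mu$ with independent uniform proposals on $[0,1/(1-a)]$.

\subsection{Main results}

Our first result gives the speed of the iteration under each condition. The constants $c,C>0$ may depend on the chain, but not on $k$ or $N$.

\begin{theorem}[Three rates of decoupling]\label{thm:rates}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every chain satisfies $\beta_k\le\bar\beta(k+1)$, so (G) implies $\beta_k\le Ce^{-ck}$. There is a chain satisfying (G) with $\beta_k\ge2^{-k-3}$.
\item Under (U),
\[
\beta_k\le(4m)^k\,2^{-k(k+1)/(2m)}.
\]
For every $a\in(0,1)$, the chain \eqref{eq:lazy} satisfies $\beta_k\ge e^{-C(k+1)^2}$.
\item Under (B), $\beta_k\le Ce^{-c2^k}$. If also $\lambda>0$, then $\beta_k\ge e^{-C2^k}$.
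\end{enumerate}
\end{theorem}

\begin{corollary}[Number of rounds]\label{cor:rounds}
Under (G), $K_N=O(\log N)$, and under (U), $K_N=O(\sqrt{\log N})$. These orders are attained by the chains in Theorem~\ref{thm:rates}(i) and (ii). Under (B), if $\lambda>0$,
\[
K_N=\log_2\log N+O(1).
\]
\end{corollary}

For a finite irreducible aperiodic chain, $\lambda=0$ means that some power of $P$ has all rows equal to $\mu$, and then $K_N$ is bounded by part (i). So the corollary determines $K_N$ up to an additive constant for every such chain.

The usual way to weaken dependence in a chain is thinning \cite{Owen}. Keeping every $(k+1)$st state leaves dependence $\bar\beta(k+1)$, so part (i) says that decoupling does at least as well. Conditions (G), (U) and (B) correspond to $\beta$-, $\phi$- and $\psi$-mixing \cite{Bradley}, and thinning typically gives an exponential rate under all three. Iterated decoupling separates them. It also separates chains with the same nontrivial spectrum: \eqref{eq:lazy} needs order $\sqrt{\log N}$ rounds, while the same kernel with $\mu$ uniform on a finite set of two or more points needs order $\log\log N$.

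The second result concerns the dependence on the relaxation time. For $a\in(0,1)$ put $b=\sqrt{1-a^2}/a$ and define
\begin{equation}\label{eq:s}
s_0=a^2,\qquad s_k=s_{k+1}+b\sqrt{s_{k+1}(1-s_{k+1})}.
\end{equation}
The function $y+b\sqrt{y(1-y)}$ is strictly concave and fixes $0$ and $1$, so this determines a unique $s_{k+1}\in(0,s_k)$.

\begin{theorem}[The AR(1) chain is extremal]\label{thm:ar}
Every chain with $\lambda=a\in(0,1)$ satisfies $\rho_k\ge\sqrt{s_k}$ for all $k$, with equality for the Gaussian AR(1) chain with coefficient $a$. If $\tau=1/(1-a)\to\infty$ and $k/\sqrt{2\tau}\to u\in[0,\infty)$, then
\[
\sqrt{s_k}\longrightarrow\cos\bigl(\min\{u,\pi/2\}\bigr).
\]
\end{theorem}

Thus the AR(1) chain is decorrelated after $\pi\sqrt{\tau/2}$ rounds, although thinning requires a gap of order $\tau$, and no chain with the same $\lambda$ is faster. A square-root gain is also the most that lifting can achieve \cite{CLP,EL}, but the mechanism here is a cascade of filters, each observing the output of the last. A related cascade of Kalman filters, with a static signal and feedback from the last filter, was studied by Krishnamurthy and Rojas \cite{KR} as a model of social learning.

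The third result extends \eqref{eq:two}, which is the case $k=1$.

\begin{theorem}[Variance comparison after $k$ rounds]\label{thm:var}
For all $f\in L^2(\mu)$ and $k,N\ge1$,
\[
\Var\Bigl(\sum_{t=1}^N f(X_t)\Bigr)\le(k^2+1)\,\Var\Bigl(\sum_{t=1}^N f(\X k_t)\Bigr).
\]
Any constant valid for all AR(1) chains is at least $(4/\pi^2-o(1))k^2$ as $k\to\infty$.
\end{theorem}

Applying the inequality of \cite{dlPYA} once per round gives $2^k$. That inequality is sharp, but it cannot be close to an equality in many successive rounds.

Section~\ref{sec:general} proves the upper bounds of Theorem~\ref{thm:rates}, and Section~\ref{sec:var} the variance inequality. Section~\ref{sec:ar} treats the AR(1) chain. Section~\ref{sec:lazy} contains the most delicate argument, the lower bound for \eqref{eq:lazy}. Section~\ref{sec:rounds} gives the two remaining lower bounds and the corollary.

\section{Iterated Decoupling for Markov Chains}\label{sec:general}

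The Markov property is lost after one round, and the laws $p_{k,t}$ are rarely explicit. Two features persist: forecasts still evolve under $P$, and a minorization of $p_{k,t}$ erases most of the information passed to the next round. Conditional expectations of random measures are understood setwise.

\subsection{Preservation of Forecasts}

\begin{lemma}[Predictive laws]\label{lem:basic}
For all $k,t,j\ge0$:
\begin{enumerate}[label=(\alph*)]
\item $p_{k+1,t}=\E[p_{k,t}\mid\F_{k+1,t}]$. Hence $\X k_t\sim\mu$, and $\beta_{k,t}$ is nonincreasing in $k$.
\item $\E[p_{k,t+j}\mid\F_{k,t}]=p_{k,t}P^j$.
\item $p_{k+1,t+1}=\E[p_{k,t}P\mid\F_{k+1,t+1}]$.
\item $p_{k,t}=\pi_{k,t}P^{k+1}$ for a random probability $\pi_{k,t}$ with mean $\mu$. If $t\le k$, then $p_{k,t}=\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Realize $\X{k+1}_t$ as a measurable function of $p_{k,t}$ and a uniform variable $V_t$. The $V_t$ are i.i.d.\ and generate a $\sigma$-algebra $\Hh$ independent of $\X k$. Given $\X k$ and $\F_{k+1,t}$, the law of $\X{k+1}_t$ is $p_{k,t}$. The tower property and Jensen's inequality give (a).

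For $k=0$, (b) is the Markov property. Suppose that (b) holds at level $k$. Since $\F_{k+1,t+1}\subset\F_{k,t}\vee\Hh$,
\[
\E[p_{k,t+j}\mid\F_{k+1,t+1}]=\E[p_{k,t}P^j\mid\F_{k+1,t+1}].
\]
For $j=1$ this is (c), by (a). Conditioning further on $\F_{k+1,t}$ and using (a) on both sides gives (b) at level $k+1$. Finally, (d) follows from (c) by induction, starting from $p_{k,0}=\mu$ and $p_{0,t}=\delta_{X_{t-1}}P$ for $t\ge1$.
\end{proof}

\subsection{An Erasure Representation}

Suppose that for some $\varepsilon\in(0,1]$ and some nonrandom probability $\nu$,
\begin{equation}\label{eq:minor}
p_{k,t}\ge(1-\varepsilon)\nu\quad\text{a.s., for all }t.
\end{equation}
Take i.i.d.\ Bernoulli($\varepsilon$) marks $\eta_t$, independent of $\X k$. Draw $\X{k+1}_t$ from $\nu$ if $\eta_t=0$, and from $\varepsilon^{-1}(p_{k,t}-(1-\varepsilon)\nu)$ if $\eta_t=1$. This gives the correct joint law of $(\X k,\X{k+1})$. The device is the splitting of \cite{Num}; its use to bound the flow of information is familiar from strong data-processing inequalities \cite{PW}.

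\begin{lemma}[Decomposition at the last mark]\label{lem:erase}
Assume \eqref{eq:minor}, and let $E_{s,t}$ be the event that $s$ is the largest index below $t$ with $\eta_s=1$. Then
\[
p_{k+1,t}-\mu=\sum_{s<t}\E\bigl[\one_{E_{s,t}}\,(p_{k,s}-\mu)P^{t-s}\bigm|\F_{k+1,t}\bigr].
\]
\end{lemma}

\begin{proof}
Let $\Hh$ be generated by the marks and the uniform variables used for the draws, and let $h$ be bounded and $\F_{k+1,t}$-measurable. Then $h\one_{E_{s,t}}$ is $\F_{k,s}\vee\Hh$-measurable. By Lemma~\ref{lem:basic}(b),
\[
\E\bigl[h\one_{E_{s,t}}(p_{k,t}-\mu)\bigr]=\E\bigl[h\one_{E_{s,t}}(p_{k,s}-\mu)P^{t-s}\bigr].
\]
If $E$ is the event that $\eta_s=0$ for all $s<t$, then $h\one_E$ is $\Hh$-measurable, so $\E[h\one_E(p_{k,t}-\mu)]=0$. Add these identities and use Lemma~\ref{lem:basic}(a).
\end{proof}

\subsection{Upper Bounds}

Under (U), the marks become exponentially rare as $k$ grows, and each round gains one factor of $\varepsilon$. Under (B), the distance to $\mu$ can itself serve as $\varepsilon$, so each round squares it.

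\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:rates}]
\emph{Part (i).} By Lemma~\ref{lem:basic}(d) and convexity,
\[
\beta_{k,t}\le\E\int\|P^{k+1}(x,\cdot)-\mu\|\,\pi_{k,t}(dx)=\bar\beta(k+1).
\]

\emph{Part (ii).} Iterating (U) gives probabilities $\nu_n$ with $P^n(x,\cdot)\ge(1-2^{-\lfloor n/m\rfloor})\nu_n$ for all $x$. Hence $P^n$ contracts total variation by the factor $2^{-\lfloor n/m\rfloor}$. By Lemma~\ref{lem:basic}(d), \eqref{eq:minor} holds with $\varepsilon=2^{-\lfloor(k+1)/m\rfloor}$. The event $E_{s,t}$ is independent of $\X k$ and has probability at most $\varepsilon$. Lemma~\ref{lem:erase} therefore gives
\[
\beta_{k+1}\le\varepsilon\beta_k\sum_{j\ge1}2^{-\lfloor j/m\rfloor}\le4m\,2^{-(k+1)/m}\beta_k .
\]
Iterate, starting from $\beta_0\le1$.

\emph{Part (iii).} Let $\psi(j)\in[0,\infty]$ be the least constant with $|P^j(x,A)-\mu(A)|\le\psi(j)\mu(A)$ for all $x$ and $A$. Since $0\le P^\ell(\cdot,A)\le\Lambda\mu(A)$, we have $\psi(j)\le\Lambda2^{-\lfloor(j-\ell)/m\rfloor}$ for $j\ge\ell$. In particular,
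\[
L:=1+2\sum_{j\ge1}\min\{1,\psi(j)\}<\infty .
\]
Let $\varepsilon_k$ be the least constant with
\begin{equation}\label{eq:epsk}
(1-\varepsilon_k)\mu\le p_{k,t}\le(1+\varepsilon_k)\mu\quad\text{a.s., for all }t.
\end{equation}
Lemma~\ref{lem:basic}(d) gives $\varepsilon_k\le\psi(k+1)$, so $\varepsilon_k\to0$. If $\varepsilon_k=0$, all later $\varepsilon_j$ vanish too.

Suppose that $0<\varepsilon_k\le1$, and use Lemma~\ref{lem:erase} with $\nu=\mu$ and $\varepsilon=\varepsilon_k$. Write $p_{k,s}=(1+g_s)\mu$, where $|g_s|\le\varepsilon_k$ and $\mu g_s=0$. Integrating $g_s$ against $P^j(\cdot,A)$, or against $P^j(\cdot,A)-\mu(A)$, shows that
\[
|(p_{k,s}-\mu)P^j(A)|\le\varepsilon_k\min\{1,\psi(j)\}\,\mu(A).
\]
By Bayes' rule,
\[
\Prob\bigl(\eta_s=1\bigm|\X k,\X{k+1}\bigr)=1-\frac{1-\varepsilon_k}{1+g_s(\X{k+1}_s)}\le2\varepsilon_k ,
\]
so $\Prob(E_{s,t}\mid\F_{k+1,t})\le2\varepsilon_k$. The lemma now yields $L\varepsilon_{k+1}\le(L\varepsilon_k)^2$. Choose $k_0$ with $L\varepsilon_{k_0}\le\frac12$. Then $\beta_k\le\varepsilon_k\le2^{-2^{k-k_0}}$ for $k\ge k_0$.
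\end{proof}

\section{Variance Comparison}\label{sec:var}

As in \cite{dlPYA}, we split each sum into a martingale and its compensator. The additional observation is that the variance of the martingale part can only increase from one round to the next.

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:var}]
Assume that $\mu f=0$, and put
\[
Z_j=\sum_{t=1}^Nf(\X j_t),\qquad A_j=\sum_{t=1}^Np_{j,t}f,\qquad v_j^2=\sum_{t=1}^N\bigl(\mu(f^2)-\E(p_{j,t}f)^2\bigr).
\]
Orthogonality of martingale differences gives $\|Z_j-A_j\|_2=v_j$. Conditional independence gives $\|Z_{j+1}\|_2^2=\|A_j\|_2^2+v_j^2$. Hence
\[
\|Z_j\|_2\le\|A_j\|_2+v_j\le\|Z_{j+1}\|_2+v_j .
\]
By Lemma~\ref{lem:basic}(a), $v_0\le v_1\le\cdots$. Summing over $j$ and applying Cauchy--Schwarz,
\[
\|Z_0\|_2\le\|A_{k-1}\|_2+k\,v_{k-1}\le\sqrt{k^2+1}\,\|Z_k\|_2. \qedhere
\]
\end{proof}

The proof does not use the Markov property, and applies to any square-integrable sequence. Optimality of the order $k^2$ is shown in Section~\ref{sec:sharpvar}.

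\section{Case Study: The AR(1) Process}\label{sec:ar}

Fix $a\in(0,1)$. We normalize the AR(1) chain as $X_{t+1}=aX_t+\sqrt{1-a^2}\,U_t$, with $U_t$ i.i.d.\ $N(0,1)$, so that $\mu=N(0,1)$.

\subsection{Comparison with a general chain}

On the triangle $0\le y\le x<1$ define
\[
F(x,y)=a^2\Bigl[y+\frac{(x-y)^2}{1-y}\Bigr]=a^2\Bigl[2x-1+\frac{(1-x)^2}{1-y}\Bigr].
\]
The first expression shows that $F$ increases in $x$, and the second that it increases in $y$. Define an array by
\begin{equation}\label{eq:array}
s_{k,0}=0,\qquad s_{0,t+1}=a^2,\qquad s_{k+1,t+1}=F(s_{k,t},s_{k+1,t}).
\end{equation}
This is the Riccati recursion of a Kalman filter \cite{Kalman}. The proof below shows that its arguments stay in the triangle.

\begin{proposition}[Extremality]\label{prop:extremal}
If $\lambda=a$, then $\rho_{k,t}^2\ge s_{k,t}$ for all $k,t$, with equality for the AR(1) chain. Moreover, $s_{k,t}\uparrow s_k$ as $t\to\infty$, and
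\begin{equation}\label{eq:doubly}
s_{k,t}\ge a^{2^{k+2}-2}\qquad\text{for }t>k.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: A projection inequality.} Let $f\in L^2_0(\mu)$ be a unit vector, possibly complex. Put
\[
\xi=p_{k,t}f,\qquad\xi'=p_{k+1,t}f,\qquad I=f(\X{k+1}_t)-\xi',
\]
and let $x=\E|\xi|^2$ and $y=\E|\xi'|^2\le x$. The variables $\xi'$ and $I$ are orthogonal and $\F_{k+1,t+1}$-measurable. They satisfy $\E[\xi\overline{\xi'}]=y$, $\E[\xi\overline I]=x-y$ and $\E|I|^2=1-y$. If $y<1$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\E\bigl|\E[\xi\mid\F_{k+1,t+1}]\bigr|^2\ge y+\frac{(x-y)^2}{1-y}.
\end{equation}

\emph{Step 2: The Gaussian chain.} Take $f(x)=x$, so that $Pf=af$. By induction the sequences $\X k$ are jointly Gaussian. Therefore $\E[\xi\mid\F_{k+1,t+1}]$ is a linear combination of $\xi'$ and the innovation $I$, and \eqref{eq:bessel} is an equality. Lemma~\ref{lem:basic}(c) then shows that $\E(p_{k,t}f)^2$ solves \eqref{eq:array}. In particular, $s_{k+1,t}\le s_{k,t}\le a^2$.

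The variable $\X k_t$ is the sum of $p_{k,t}f$ and a Gaussian variable independent of $\F_{k,t}$. The maximal correlation of a Gaussian pair equals its absolute correlation \cite{Geb}, so $\rho_{k,t}^2=s_{k,t}$.

\emph{Step 3: A general chain.} Boundary points of the spectrum are approximate eigenvalues. Hence there are $\zeta\in\mathbb C$ with $|\zeta|=a$ and unit vectors $f_n\in L^2_0(\mu)$ with $\|Pf_n-\zeta f_n\|_2\to0$. Pass to a subsequence along which all the limits $\sigma_{k,t}=\lim_n\E|p_{k,t}f_n|^2$ exist. Then $\sigma_{k,0}=0$, $\sigma_{0,t+1}=a^2$ and $\sigma_{k+1,t}\le\sigma_{k,t}\le a^2$. By Lemma~\ref{lem:basic}(c),
\[
\bigl\|p_{k+1,t+1}f_n-\zeta\,\E[p_{k,t}f_n\mid\F_{k+1,t+1}]\bigr\|_2\le\|Pf_n-\zeta f_n\|_2\to0 .
\]
Thus \eqref{eq:bessel} gives $\sigma_{k+1,t+1}\ge F(\sigma_{k,t},\sigma_{k+1,t})$. Monotonicity of $F$ and induction give $s_{k,t}\le\sigma_{k,t}\le\rho_{k,t}^2$. The Hilbert space operator $f\mapsto p_{k,t}f$ has the same norm over real and complex scalars.

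\emph{Step 4: The array.} Monotonicity of $F$ also shows, by induction, that $s_{k,t}$ increases in $t$. The limits $\hat s_k$ satisfy $\hat s_0=a^2$, $\hat s_{k+1}\le\hat s_k$ and $\hat s_{k+1}=F(\hat s_k,\hat s_{k+1})$. These relations rearrange to \eqref{eq:s}. Finally, $s_{k+1,t+1}\ge F(s_{k,t},0)=a^2s_{k,t}^2$, which gives \eqref{eq:doubly}.
\end{proof}

\subsection{The cosine profile}

\begin{proof}[Proof of Theorem~\ref{thm:ar}]
The first assertion follows from Proposition~\ref{prop:extremal}. For the second, note that $b\sim\sqrt{2/\tau}$, so $kb/2\to u$. Write $s_j=\cos^2\theta_j$. The angles $\theta_j\in(0,\pi/2)$ increase in $j$, and $\theta_0=\arccos a\to0$. Equation \eqref{eq:s} becomes
\[
\sin(\theta_{j+1}-\theta_j)=\frac b2\cdot\frac{\sin2\theta_{j+1}}{\sin(\theta_j+\theta_{j+1})}.
\]
The denominator is at least $\sin\theta_{j+1}\cos\theta_{j+1}$, so all increments are $O(b)$.

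Fix $h\in(0,\pi/4)$. While $\theta_{j+1}\le\pi/4$, the increments are at least $b/2$, so $h$ is reached within $2h/b+1$ steps. While $\theta_j\in[h,\pi/2-h]$, they equal $(1+o(1))b/2$ uniformly. Consequently every limit point of $\theta_k$ is within $O(h)$ of $\min\{u,\pi/2\}$. Let $h\downarrow0$.
\end{proof}

\subsection{Sharpness of the variance comparison}\label{sec:sharpvar}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:var}]
Take $f(x)=x$. For $k,j\ge1$, conditional independence and Lemma~\ref{lem:basic}(b) give
\[
\E[\X k_t\X k_{t+j}]=\E[(p_{k-1,t}f)(p_{k-1,t+j}f)]=a^js_{k-1,t}.
\]
As $N\to\infty$, the ratio of the two variances in the theorem therefore tends to
\begin{equation}\label{eq:ratio}
\frac{(1+a)/(1-a)}{1+2as_{k-1}/(1-a)}.
\end{equation}
Fix $u>\pi/2$, choose $1-a=2u^2/k^2$, and let $k\to\infty$. We claim that $s_{k-1}=o(b^2)$.

Put $r_j=\sqrt{s_j}/b$ and $j_0=\lceil\pi/b\rceil$. Theorem~\ref{thm:ar} gives $s_{j_0}\to0$, so $r_{j_0}=o(1/b)$. For large $k$ and $j\ge j_0$, \eqref{eq:s} implies $r_j^2\ge r_{j+1}^2+r_{j+1}/2$. Thus, for any fixed $h>0$, as long as $r_{j+1}\ge h$,
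\[
r_j-r_{j+1}\ge\sqrt{h^2+h/2}-h>0 .
\]
Since $k-1-j_0\sim(2u-\pi)/b$, we have $r_{k-1}<h$ for large $k$. This proves the claim.

Hence \eqref{eq:ratio} is asymptotic to $2/(1-a)=k^2/u^2$. Let $u\downarrow\pi/2$.
\end{proof}

\section{Case Study: The Lazy Independence Sampler}\label{sec:lazy}

We turn to the lower bound for \eqref{eq:lazy}. Here all dependence is carried by repeated values. Because $\mu$ has no atoms, a repetition never occurs by coincidence, and so it strongly predicts a further repetition. We capture this through the third moment of the atoms of $p_{k,t}$, which turns out to be log-convex in $k$ up to a constant. In this section $C$ depends only on $a$.

\subsection{Atoms of the predictive laws}

The \emph{pattern} of a sequence is the partition of its indices into blocks of equal values.

\begin{lemma}[Dependence through the pattern]\label{lem:pattern}
The measure $p_{k,t}$ is a multiple of $\mu$ plus atoms at the values $\X k_s$, $s<t$. The weight attached to each block depends only on that block and on the pattern of $(\X k_s)_{s<t}$.
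\end{lemma}

\begin{proof}
It suffices to show that, given the whole pattern of $\X k$, the values on its blocks are i.i.d.\ with law $\mu$. This holds for $k=0$. If it holds at level $k$, then each $\X{k+1}_t$ either copies a block of $\X k$ or is a fresh draw from $\mu$, with probabilities determined by the pattern of $\X k$. Given that pattern and all these choices, the pattern of $\X{k+1}$ is almost surely determined, and its block values are i.i.d.\ with law $\mu$.
\end{proof}

Fix $k$, write $Y=\X{k+1}$, and put
\[
w_t(x)=p_{k,t}(\{x\}),\qquad M_{n,t}=\E\sum_xw_t(x)^n\le1 .
\]
Primes denote the same quantities at level $k+1$. Note that $M_{1,t}=\beta_{k,t}$, and that this is the probability that $\X k_t$ repeats an earlier value.

By Lemma~\ref{lem:basic}(b) and a monotone class argument, for $s\le t$ and any $\F_{k,s}$-measurable point $x$,
\begin{equation}\label{eq:mart}
\E[w_t(x)\mid\F_{k,s}]=a^{t-s}w_s(x).
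\end{equation}
For $n\ge2$ distinct times, conditional independence gives
\begin{equation}\label{eq:coll}
\Prob(Y_{t_1}=\dots=Y_{t_n})=\E\sum_xw_{t_1}(x)\cdots w_{t_n}(x).
\end{equation}
In particular, $\Prob(Y_s=Y_t)=a^{t-s}M_{2,s}$ for $s<t$.

For a nonnegative sequence $g=(g_t)_{t\ge0}$, set
\[
\langle g\rangle=\sum_{t\ge0}2^{-t}g_t,\qquad(Tg)_t=\sum_{s\le t}g_s .
\]
Delaying a sequence by $j$ steps multiplies its bracket by $2^{-j}$. Minkowski's inequality therefore gives
\begin{equation}\label{eq:hardy}
\langle(Tg)^r\rangle\le(1-2^{-1/r})^{-r}\langle g^r\rangle,\qquad r\ge1 .
\end{equation}
Define $z_k=\langle M_3\rangle$ and $q_k=\langle M_2\rangle$, where $M_n=(M_{n,t})_{t\ge0}$.

\subsection{Approximate log-convexity}

\begin{proposition}[Moment inequalities]\label{prop:convex}
For all $k\ge0$,
\[
z_k^3\le C\,z_{k+1}\,q_k^2,\qquad q_{k+1}^2\le C\,z_k\,z_{k+1}.
\]
\end{proposition}

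\begin{proof}
Write $z=z_k$ and $z'=z_{k+1}$.

\paragraph{Step 1: A pair predicts a triple.}
By \eqref{eq:coll}, \eqref{eq:mart} and Jensen's inequality,
\[
\Prob(Y_t=Y_{t+1}=Y_{t+2})=a\,\E\sum_xw_t(x)w_{t+1}(x)^2\ge a^3M_{3,t}.
\]
The same probability equals $\E[w'_{t+2}(Y_t);\,Y_t=Y_{t+1}]$. Since $\Prob(Y_t=Y_{t+1})\le M_{2,t}$, H\"older's inequality gives
\begin{equation}\label{eq:triple}
a^3M_{3,t}\le(M'_{3,t+2})^{1/3}M_{2,t}^{2/3}.
\end{equation}
Take brackets, apply H\"older's inequality again, and use $\sum_t2^{-t}M'_{3,t+2}\le4z'$. This proves the first inequality.

\paragraph{Step 2: An auxiliary bound.}
We show that $Q:=\langle M_2^2\rangle$ satisfies
\begin{equation}\label{eq:Q}
Q\le z,\qquad Q\le C\sqrt{zz'} .
\end{equation}
Cauchy--Schwarz gives $M_{2,t}^2\le M_{1,t}M_{3,t}$, and hence the first bound. By a union bound and \eqref{eq:mart},
\[
M_{1,t}\le\sum_{s<t}\E\,w_t(\X k_s)\le\sum_{s<t}\E\,w_{s+1}(\X k_s)\le\bigl(TM_3^{1/3}\bigr)_t .
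\]
Put $J=\langle M_3^{4/3}\rangle$. H\"older's inequality and \eqref{eq:hardy} with $r=4$ give
\[
Q\le\bigl\langle M_3\cdot TM_3^{1/3}\bigr\rangle\le J^{3/4}\bigl\langle(TM_3^{1/3})^4\bigr\rangle^{1/4}\le CJ .
\]
On the other hand, multiplying \eqref{eq:triple} by $M_{3,t}^{1/3}$ and taking brackets gives $J\le C(zz'Q)^{1/3}$. Thus $Q^3\le Czz'Q$, which proves \eqref{eq:Q}.

\paragraph{Step 3: Histories that contain a repetition.}
Let $D_t$ be the event that $Y_0,\dots,Y_{t-1}$ are distinct, and $R_t$ the event that $Y_t$ equals one of them. We have
\[
M'_{2,t}=\E\,w'_t(Y_t),\qquad M'_{3,t}=\E\,w'_t(Y_t)^2,
\]
and $w'_t(Y_t)=0$ off $R_t$. Therefore
\begin{equation}\label{eq:CS}
\E[w'_t(Y_t);D_t^c]\le(M'_{3,t})^{1/2}\,\Prob(D_t^c\cap R_t)^{1/2}.
\end{equation}
On $D_t^c\cap R_t$, the sequence $Y_0,\dots,Y_t$ contains either three equal terms or two equal pairs at four distinct times. By \eqref{eq:coll} and H\"older's inequality,
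\[
\Prob(Y_{t_1}=Y_{t_2}=Y_{t_3})\le\prod_{i=1}^3M_{3,t_i}^{1/3}.
\]
For two pairs, use conditional independence, Cauchy--Schwarz in $x$, and the inequality $(\sum_xw(x)^2)^2\le\sum_xw(x)^3$, which holds when $\sum_xw(x)\le1$. This gives
\[
\Prob(Y_{t_1}=Y_{t_2},\,Y_{t_3}=Y_{t_4})\le\E\prod_{i=1}^4\Bigl(\sum_xw_{t_i}(x)^2\Bigr)^{1/2}\le\prod_{i=1}^4M_{3,t_i}^{1/4}.
\]
Hence $\Prob(D_t^c\cap R_t)\le(TM_3^{1/3})_t^3+(TM_3^{1/4})_t^4$. By \eqref{eq:hardy}, the bracket of this sequence is at most $Cz$. Cauchy--Schwarz and \eqref{eq:CS} now yield
\begin{equation}\label{eq:rep}
\sum_t2^{-t}\,\E[w'_t(Y_t);D_t^c]\le C\sqrt{zz'} .
\end{equation}

\paragraph{Step 4: Histories without a repetition.}
Put
\[
H_t=\sum_{s<r\le t}\Prob(Y_s=Y_r)\le\frac a{1-a}(TM_2)_t .
\]
Both $\Prob(D_t^c)$ and $\Prob(R_t)$ are at most $H_t$, and $\langle H^2\rangle\le CQ$ by \eqref{eq:hardy}.

Suppose that $H_t\le\frac12$. The event $D_t$ consists of a single pattern. By Lemma~\ref{lem:pattern}, the total weight $\sum_xw'_t(x)$ is constant on $D_t$, and so it equals $\Prob(R_t\mid D_t)$. Therefore
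\[
\E[w'_t(Y_t);D_t]=\E\Bigl[\sum_xw'_t(x)^2;D_t\Bigr]\le\Prob(D_t)\,\Prob(R_t\mid D_t)^2\le2H_t^2 .
\]
If instead $H_t>\frac12$, the left side is at most $(M'_{3,t})^{1/2}\le2H_t(M'_{3,t})^{1/2}$. Summing over $t$ and using both bounds in \eqref{eq:Q},
\[
\sum_t2^{-t}\,\E[w'_t(Y_t);D_t]\le CQ+C\sqrt{Qz'}\le C\sqrt{zz'} .
\]
Adding \eqref{eq:rep} gives $q_{k+1}\le C\sqrt{zz'}$, which is the second inequality.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rates}(ii)]
We have $z_0=a^3$, and the first inequality of Proposition~\ref{prop:convex} shows that every $z_k$ is positive. Substituting the second inequality into the first gives
\[
z_k^2\le C\,z_{k-1}z_{k+1},\qquad k\ge1 .
\]
Hence $z_{k+1}/z_k\ge C^{-k}z_1/z_0$, and so $z_k\ge e^{-C(k+1)^2}$ for a larger $C$. Since $M_{3,t}\le\beta_{k,t}\le1$, it follows that
\begin{equation}\label{eq:lazylower}
2\max_{t<N}\beta_{k,t}\ge e^{-C(k+1)^2}-2^{1-N}\qquad\text{for all }N\ge1.
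\end{equation}
Let $N\to\infty$ and enlarge $C$ once more.
\end{proof}

\section{Consequences for the Number of Rounds}\label{sec:rounds}

Two lower bounds remain. The first uses a chain with long deterministic stretches, which each round shortens by one step.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rates}(i)]
Let $S=\{(n,j):0\le j\le n\}$. The chain moves from $(n,j)$ to $(n,j+1)$ if $j<n$, and from $(n,n)$ to $(n',0)$ with probability $2^{-n'-1}$. Its invariant law is $\mu(n,j)=2^{-n-2}$.

To check (G), toss fair coins indexed by $\mathbb Z$. Set $X_t=(n,j)$ if the last head at or before $t$ is at $t-j$ and the next is at $t-j+n+1$. Outside an event of probability $O(2^{-t/2})$, the state $X_0$ is determined by the coins with index at most $t/2$, and $X_t$ by the remaining coins. Thus $\bar\beta(t)=O(2^{-t/2})$.

We claim that $\{\X k_t=(n,j)\}=\{X_t=(n,j)\}$ almost surely whenever $t,j\ge k$. This is trivial for $k=0$. If it holds at level $k$, then for $t,j\ge k+1$,
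\[
\{\X k_t=(n,j)\}=\{X_t=(n,j)\}=\{X_{t-1}=(n,j-1)\}=\{\X k_{t-1}=(n,j-1)\}\in\F_{k,t}.
\]
So $p_{k,t}(\{(n,j)\})$ is the indicator of $\{X_t=(n,j)\}$, and the claim follows at level $k+1$. Using this indicator at the state $x=(k+1,k+1)$, we obtain
\begin{equation}\label{eq:geomlower}
\beta_{k,t}\ge2\mu(x)(1-\mu(x))\ge2^{-k-3},\qquad t>k. \qedhere
\end{equation}
\end{proof}

The second follows from the extremality of the AR(1) chain.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rates}(iii)]
Under (B), the norm of $P^j$ on $L^2_0(\mu)$ is at most $\psi(j)$, so $\lambda<1$. For large $k$, \eqref{eq:epsk} allows us to write $p_{k,t}=(1+g)\mu$ with $|g|\le1$. Every unit vector $f\in L^2_0(\mu)$ then satisfies
\[
|p_{k,t}f|^2\le\mu(g^2)\le\mu|g|=2\|p_{k,t}-\mu\| .
\]
By Proposition~\ref{prop:extremal},
\begin{equation}\label{eq:Blower}
2\beta_{k,t}\ge\rho_{k,t}^2\ge\lambda^{2^{k+2}},\qquad t>k .
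\end{equation}
The finitely many smaller values of $k$ are covered because $\beta_k$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
The number $\beta_{k,t}$ is the total variation distance between $\Law(\X k_0,\dots,\X k_t)$ and $\Law(\X k_0,\dots,\X k_{t-1})\otimes\mu$. The triangle inequality gives
\[
\tfrac12\max_{t<N}\beta_{k,t}\le d_k(N)\le N\beta_k .
\]
Thus $K_N\le k$ when $\beta_k\le N^{-2}$, and the upper bounds follow from Theorem~\ref{thm:rates}.

Since $\beta_{k,t}$ is nonincreasing in $k$, we also have $K_N>k$ when $\max_{t<N}\beta_{k,t}>2/N$. For large $N$, this condition holds with $k=\lfloor c\log N\rfloor$ by \eqref{eq:geomlower}, with $k=\lfloor c\sqrt{\log N}\rfloor$ by \eqref{eq:lazylower}, and with $k=\lfloor\log_2\log N-C\rfloor$ by \eqref{eq:Blower}, in the three respective cases.
\end{proof}

\section{Conclusion}

Repeating the construction of \cite{BRdlP} leads from tangent decoupling to complete decoupling. The dependence left after $k$ rounds is at most $e^{-\Omega(k)}$, $e^{-\Omega(k^2)}$ or $e^{-\Omega(2^k)}$ under (G), (U) or (B), and none of these orders can be improved. The AR(1) chain is the fastest for a given relaxation time, and it shows that the cost of $k$ rounds in the variance inequality is of order exactly $k^2$.

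These results describe the structure of decoupling and do not provide a sampling algorithm: after the first round, drawing from $p_{k,t}$ requires an exact filter.

Several questions remain. Our example for the exponential rate is not reversible, and we do not know whether a reversible chain satisfying (G) can be as slow. The lower bound $e^{-Ck^2}$ uses the symmetry of \eqref{eq:lazy} through Lemma~\ref{lem:pattern}, and it would be interesting to extend it to other Metropolis chains on continuous spaces. Finally, the best coefficient of $k^2$ in Theorem~\ref{thm:var} lies between $4/\pi^2$ and $1$, and its value is open.

\end{document}
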